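# PURE PIXELS IDENTIFICATION FROM POLYLOGARITHMICALLY MANY FILTER IMAGES: AN ADAPTIVE MEASUREMENT VIEWPOINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much of a hyperspectral scene must be measured to find its pure pixels. A sensor may take *filter images*, which give one number per pixel, and *merged spectra*, which are linear combinations of pixels. With $N$ endmembers, greedy pure pixel search takes $N$ images. We show that a randomized adaptive algorithm succeeds, with high probability, using $O(\sqrt{\log L\log N}+\log^2N)$ images and $O(N\sqrt{\log L\log N})$ spectra, where $L$ is the number of pixels. This holds for every noiseless scene with pure pixels and linearly independent endmembers, however ill-conditioned. A variant tolerates small measurement errors.

We also show that the square root is unavoidable. Let $\tau=\sqrt{\log L/\log N}$. Suppose that $N$ is large, $\tau\ge22$, $\log L\le N^{1/4}$, and $N^2$ spectra are allowed. Then every scheme needs more than $\tau/11$ images, and with a budget of $\sqrt N$ images the optimal number of adaptive rounds is $\Theta(\tau)$.

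## 1. INTRODUCTION

In the linear mixing model, each of the $L$ pixels of a hyperspectral scene is a convex combination of $N$ endmember spectra. If every endmember appears alone in some pixel, then finding the endmembers amounts to locating these pure pixels [1]. The pure pixel index (PPI) [2], vertex component analysis (VCA) [3] and the successive projections algorithm [4] all take this route.

Fu, Ma, Chan, Bioucas-Dias and Iordache [5] interpreted such methods as greedy pursuit for a self-dictionary multiple-measurement vector (SD-MMV) problem. Their SD-ReOMP algorithm, derived from reduced MMV and boost (ReMBo) [6], never needs the data matrix itself. It uses one random combination of the pixels, the spectra of the selected pixels, and $N$ correlations of the scene with a spectral vector. Such products can be measured optically [7]. Each correlation is a whole image, so the correlations dominate the cost when $L$ is large.

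Our question is whether $N$ images are necessary. The abundances have $N-1$ degrees of freedom per pixel, so about that many images are needed to acquire a general scene. Compressive imaging methods go lower by using priors such as spatial smoothness [8]. For locating pure pixels, the PPI-type method of Damle and Sun [9] uses order $N\log N$ random projections in the most favorable case. A logarithmic number of random projections preserves the vertices of a regular simplex [10], and random projection has been used before anchor search [11], but the required dimension grows polynomially with the condition number. We know of no earlier guarantee with $o(N)$ images for general endmembers.

We will show that polylogarithmically many images suffice in the noiseless case, with no spatial prior and no conditioning assumption (Theorem 1). A variant is stable under small errors (Theorem 2). When the number of spectra is limited, randomization is essential (Theorem 3), and so is adaptivity (Theorem 4). In the parameter range stated in the abstract, the bounds match up to a constant for the number of rounds and up to logarithms of $N$ for the number of images (Corollary 1).

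## 2. REVIEW OF GREEDY SD-MMV AND THE MEASUREMENT MODEL

A *scene* is a matrix

$$\mathbf X=[\,\mathbf x[1],\ldots,\mathbf x[L]\,]=\mathbf A\mathbf S,$$

where $\mathbf A=[\,\mathbf a_1,\ldots,\mathbf a_N\,]\in\mathbb R^{M\times N}$ has full column rank and $N\ge2$. The columns of $\mathbf S$ satisfy $\mathbf s[n]\ge\mathbf 0$ and $\mathbf 1^T\mathbf s[n]=1$. The *pure pixel assumption* is in force throughout: for each $i$, some pixel has $\mathbf s[n]=\mathbf e_i$.

A *scheme* knows $M,N,L$ and can make two kinds of measurements:

- an **image** $\mathbf X^T\mathbf g\in\mathbb R^L$, for a filter $\mathbf g\in\mathbb R^M$ of its choice;
- a **spectrum** $\mathbf X\boldsymbol\xi\in\mathbb R^M$, for a merging vector $\boldsymbol\xi\in\mathbb R^L$ of its choice.

Reading one pixel counts as a spectrum. A **round** is a batch of images whose filters are chosen together. Spectra may be taken adaptively before, between and after the rounds. The scheme *succeeds* if it outputs $N$ indices, one pure pixel for each endmember.

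In this language, SD-ReOMP [5] first takes a spectrum $\bar{\mathbf x}=\mathbf X\boldsymbol\xi$ with a random $\boldsymbol\xi$. It then repeatedly selects and reads the pixel

$$\hat n=\arg\max_n|\mathbf x[n]^T\mathbf P\bar{\mathbf x}|,$$

where the orthogonal projector $\mathbf P$ nulls the pixels already selected. Thus it uses $N$ rounds, $N$ images and $N+1$ spectra.

Norms are Euclidean or spectral unless marked, and logarithms are natural. We write $\mathbf P^\perp_{\mathbf G}$ for the projector onto the orthogonal complement of the range of $\mathbf G$. We also set

$$\tau=\sqrt{\frac{\log L}{\log N}}\ge1,\qquad \kappa(\mathbf A)=\frac{\max_i\|\mathbf a_i\|}{\sigma_{\min}(\mathbf A)}.$$

## 3. IDENTIFICATION FROM FEW IMAGES

The method has two stages. The first spends $T$ images to reduce the condition number to roughly $L^{O(1/T)}$. The second finds the pure pixels in a number of rounds that is logarithmic in the condition number. Balancing the two costs produces the square root.

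### 3.1. Reweighted Reduction

The first stage repeats the merging step of ReMBo, with variances that are updated from one image at a time.

**Algorithm 1: Reweighted reduction**

**input**: $T\ge1$;

set $\lambda_1[n]=1/L$ for all $n$.

**for** $t=1:T$ **do**

1. Draw $\boldsymbol\Xi_t\in\mathbb R^{L\times(2N+1)}$ with independent entries, those in row $n$ being $\mathcal N(0,\lambda_t[n])$.
2. Take the spectra $\mathbf Y_t=\mathbf X\boldsymbol\Xi_t$ and set $\boldsymbol\Omega_t=\mathbf Y_t\mathbf Y_t^T$.
3. Draw $\mathbf g_t\sim\mathcal N(\mathbf 0,\boldsymbol\Omega_t^\dagger)$ and take the image $y_t[n]=\mathbf g_t^T\mathbf x[n]$.
4. Set $\lambda_{t+1}[n]=\lambda_t[n]\,y_t[n]^2/\nu_t$, where $\nu_t$ normalizes the sum to one.

**end**

**output**: $\boldsymbol\Omega=\sum_t\boldsymbol\Omega_t$.

Let $\bar{\mathbf A}=(\boldsymbol\Omega^\dagger)^{1/2}\mathbf A$. The scene $\bar{\mathbf A}\mathbf S$ has the same pure pixels as $\mathbf X$. Each of its images or spectra can be obtained from one image or spectrum of $\mathbf X$.

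**Lemma 1** *The matrix $\bar{\mathbf A}$ has full column rank with probability one. For $\delta\in(0,1)$, with probability at least $1-3\delta$,*

$$\max_i\|\bar{\mathbf a}_i\|^2\le16\Big(\frac{LN^4}{\delta^5}\Big)^{1/T},\qquad \sigma_{\min}^2(\bar{\mathbf A})\ge\frac{\delta}{(2N+1)T}.\tag{1}$$

The proof adapts the telescoping argument of Cohen, Cousins, Lee and Yang [12].

*Proof of Lemma 1:* By induction, with probability one all weights are positive and every $\boldsymbol\Omega_t$ has the same range as $\mathbf A$. Given the past, $\boldsymbol\Omega_t$ is a Wishart matrix on that range, with $2N+1$ degrees of freedom and covariance $\boldsymbol\Sigma_t=\sum_n\lambda_t[n]\mathbf x[n]\mathbf x[n]^T$. The inverse Wishart mean is $\boldsymbol\Sigma_t^\dagger/N$. Hence $\nu_t=\mathbf g_t^T\boldsymbol\Sigma_t\mathbf g_t$ has conditional mean one, and $\prod_t\nu_t\le1/\delta$ except with probability $\delta$.

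Let $n$ be a pure pixel of endmember $i$. Then

$$y_t[n]^2=\chi_t^2\,\mathbf a_i^T\boldsymbol\Omega_t^\dagger\mathbf a_i\ge\chi_t^2\|\bar{\mathbf a}_i\|^2,$$

where $\chi_1,\ldots,\chi_T$ are independent standard Gaussians. Since $\lambda_{T+1}[n]\le1$, we get

$$\|\bar{\mathbf a}_i\|^{2T}\le L\prod_t\nu_t\prod_t\chi_t^{-2}.$$

We have $\mathbb E|\chi_t|^{-1/2}<2$. By Markov's inequality, $\prod_t\chi_t^{-2}\le16^T(N/\delta)^4$ for all $N$ endmembers, except with probability $\delta$. This proves the first bound.

Next, write $\boldsymbol\Omega=\mathbf A\boldsymbol\Psi\mathbf A^T$ with $\boldsymbol\Psi=\sum_t\mathbf S\boldsymbol\Xi_t\boldsymbol\Xi_t^T\mathbf S^T$. Then $\bar{\mathbf A}^T\bar{\mathbf A}=\boldsymbol\Psi^{-1}$. Since $\|\mathbf s[n]\|\le1$, we have $\mathbb E\,\mathrm{tr}\,\boldsymbol\Psi\le(2N+1)T$. Markov's inequality gives the second bound. □

### 3.2. Batch Selection and Nulling

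The second stage treats $q$ images as one point cloud in $\mathbb R^q$. This cloud can have far more than $q$ vertices.

**Algorithm 2: Batch selection**

**input**: $q\ge1$;

set $\mathbf P=\mathbf I$.

**while** fewer than $N$ pixels are selected **do**

1. Draw a standard Gaussian $\boldsymbol\Gamma\in\mathbb R^{M\times q}$ and take the $q$ images $\mathbf y[n]=\boldsymbol\Gamma^T\mathbf P\mathbf x[n]$.
2. For each nonzero vertex of $\mathrm{conv}\{\mathbf 0,\mathbf y[1],\ldots,\mathbf y[L]\}$, select and read one pixel located at that vertex.
3. Let $\mathbf P$ null all selected pixels.

**end**

**output**: the selected indices.

Step 2 requires at most one linear program per pixel.

**Lemma 2** *With probability one, Algorithm 2 succeeds within $N$ rounds and takes $N$ spectra. It needs more than $J$ rounds with probability at most $\theta^J\kappa(\mathbf A)$, where*

$$\theta=4\sqrt{\pi\log(N+1)/q}.$$

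*Proof of Lemma 2:* Suppose that the pixels selected so far are pure. Put $\mathbf b_i=\mathbf P\mathbf a_i$ and $\rho=\max_i\|\mathbf b_i\|$. The $\mathbf b_i$ of the endmembers already found vanish. The others are linearly independent, so their projections $\boldsymbol\Gamma^T\mathbf b_i$ are distinct and nonzero with probability one. Since $\mathbf y[n]=\sum_is_i[n]\boldsymbol\Gamma^T\mathbf b_i$, a pixel at a nonzero vertex is a pure pixel of a new endmember. At least one such vertex exists, which proves the first claim.

Let $\mathcal H=\mathrm{conv}\{\mathbf 0,\mathbf b_1,\ldots,\mathbf b_N\}$. For every $i$ we can write $\boldsymbol\Gamma^T\mathbf b_i=\sum_jc_j\boldsymbol\Gamma^T\mathbf b_j$, where $j$ runs over the newly found endmembers, $c_j\ge0$ and $\sum_jc_j\le1$. After nulling, the residual of $\mathbf a_i$ has norm at most $\|\mathbf b_i-\sum_jc_j\mathbf b_j\|$. Therefore the next value $\rho'$ of $\rho$ satisfies

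$$\rho'\le\sup\{\|\mathbf v\|:\mathbf v\in\mathcal H-\mathcal H,\ \boldsymbol\Gamma^T\mathbf v=\mathbf 0\}.$$

We bound this by the classical $M^*$ argument; see [13]. Let $\boldsymbol\gamma_j$ be the columns of $\boldsymbol\Gamma$, and let $\boldsymbol\gamma$ be standard Gaussian. Symmetrization and the contraction principle give

$$\begin{aligned}q\sqrt{2/\pi}\;\mathbb E\rho'&\le\mathbb E\sup_{\mathbf v\in\mathcal H-\mathcal H}\sum_{j=1}^q\big(\mathbb E|\boldsymbol\gamma^T\mathbf v|-|\boldsymbol\gamma_j^T\mathbf v|\big)\\&\le2\sqrt q\;\mathbb E\sup_{\mathbf v\in\mathcal H-\mathcal H}\boldsymbol\gamma^T\mathbf v\le4\rho\sqrt{2q\log(N+1)}.\end{aligned}$$

Thus $\mathbb E\rho'\le\theta\rho$, conditionally on the past. While an endmember is missing, $\rho\ge\sigma_{\min}(\mathbf A)$. Iteration and Markov's inequality complete the proof. □

Combining the two stages gives our main upper bound.

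**Theorem 1** *For any noiseless scene, run Algorithm 1 and then run Algorithm 2 on $\bar{\mathbf A}\mathbf S$. The result is correct with probability one. For suitable $T$ and $q$, either of the following can be achieved with probability at least $1-1/N$:*

*(a) $O(\sqrt{\log L\log N}+\log^2N)$ images and $O(N\sqrt{\log L\log N})$ spectra;*

*(b) for any fixed $\alpha\in(0,1)$, $O(\tau)$ rounds, $O(\tau N^\alpha\log N)$ images and $O(\tau N)$ spectra.*

For example, when $L$ is polynomial in $N$, the $N$ images of SD-ReOMP are replaced by $O(\log^2N)$.

*Proof of Theorem 1:* Take $\delta=1/(4N)$. Since $L\ge N\ge2$, (1) gives $\kappa(\bar{\mathbf A})\le16N\sqrt T\,L^{10/T}$. By Lemma 2, with total failure probability at most $1/N$, the second stage ends within

$$J=\left\lceil\frac{\log(64N^2\sqrt T\,L^{10/T})}{\log(1/\theta)}\right\rceil$$

rounds. Altogether we use $T+J$ rounds, $T+qJ$ images and $(2N+1)T+N$ spectra.

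For (a), take $T=\lceil\tau\log N\rceil$ and $q=\lceil64\pi\log(N+1)\rceil$. Then $\theta\le1/2$ and $J=O(\tau+\log N)$.

For (b), take $T=\lceil\tau\rceil$ and $q=\lceil16\pi N^\alpha\log(N+1)\rceil$. Then $\theta\le N^{-\alpha/2}$ and $J=O(\tau/\alpha)$. □

### 3.3. Measurement Errors

The saving does not rely on exact readings. Suppose that each entry of an image may be wrong by up to $\epsilon\|\mathbf g\|$, and each spectrum by a vector of norm up to $\epsilon\|\boldsymbol\xi\|$. The errors may depend arbitrarily on the current query and the past.

**Theorem 2** *There is an absolute constant $C$ with the following property. Suppose that a number $0<\sigma\le\sigma_{\min}(\mathbf A)$ is known and that $\epsilon\le\sigma M^{-2C}$. Then, within the budget of Theorem 1(a) and with probability at least $0.9$, one can find for each endmember a pixel in which its abundance is at least $1-M^C\epsilon/\sigma$.*

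*Proof of Theorem 2:* Below, "poly" denotes a positive quantity bounded by a fixed power of $M$ that does not depend on $C$. Put $\bar\epsilon=\epsilon/\sigma$.

*First stage.* If $\tau\ge N$, skip this stage and set $\boldsymbol\Omega=\sigma^2\mathbf I$. Otherwise take $T=\lceil\tau\log N\rceil$. With hats denoting measured values, modify Algorithm 1 by setting

$$\boldsymbol\Omega_t=\hat{\mathbf Y}_t\hat{\mathbf Y}_t^T+\sigma^2(1+\|\boldsymbol\Xi_t\|_F^2)\mathbf I.$$

Then

$$\tfrac12\mathbf Y_t\mathbf Y_t^T\preceq\boldsymbol\Omega_t\preceq2\mathbf Y_t\mathbf Y_t^T+3\sigma^2(1+\|\boldsymbol\Xi_t\|_F^2)\mathbf I.\tag{2}$$

In step 4, use the multiplier $(|\hat y_t[n]|+\sigma\|\mathbf g_t\|/\sqrt M)^2$. It lies between $y_t[n]^2$ and $2y_t[n]^2+8\sigma^2\|\mathbf g_t\|^2/M$. By (2) and $\boldsymbol\Omega_t\succeq\sigma^2\mathbf I$, the conditional mean of $\nu_t$ is at most $12$. So the first bound in (1) holds with an extra factor $12$.

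By (2) and Markov's inequality, we also have $\boldsymbol\Omega\preceq O(NT)(\mathbf A\mathbf A^T+\sigma^2\mathbf I)$. Hence, with probability at least $0.95$,

$$\max_i\|\bar{\mathbf a}_i\|=O(L^{O(1/T)}),\qquad\sigma_{\min}(\bar{\mathbf A})\ge\beta,$$

where $\beta$ is a constant multiple of $(NT)^{-1/2}$. If the stage is skipped, the second bound holds with $\beta=1$. In both cases $\boldsymbol\Omega\succeq\sigma^2\mathbf I$, so the transformed scene is measured at error level $\bar\epsilon$.

*Second stage.* Take $q$ to be a sufficiently large multiple of $\log N$, and give the entries of $\boldsymbol\Gamma$ variance $1/q$. Let $\hat\rho=\max_n\|\hat{\mathbf y}[n]\|$. Call pixel $n$ *uncovered* if $\|\hat{\mathbf y}[n]\|\ge0.8\hat\rho$ and $\hat{\mathbf y}[n]^T\hat{\mathbf y}[n']<0.5\hat\rho^2$ for every $n'$ selected in the current round.

Replace step 2 of Algorithm 2 by the following loop. While some $n$ is uncovered, draw $\mathbf o$ uniformly from the unit sphere and put $\mathbf f=\hat{\mathbf y}[n]+0.01\hat\rho\,\mathbf o$. Select and read a pixel $n^*$ that maximizes $\mathbf f^T\hat{\mathbf y}[n^*]$.

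We show by induction that the selected pixels have abundance at least $1-\eta$ in distinct endmembers, where $\eta=\mathrm{poly}\cdot\bar\epsilon$. Let $\mathbf b_i=\mathbf P\bar{\mathbf a}_i$ and $\rho=\max_i\|\mathbf b_i\|$ at the start of a round.

Replacing the found columns of $\bar{\mathbf A}$ by the measured pixels gives a matrix $\bar{\mathbf A}\mathbf S'+\mathbf E$ with $\|\mathbf S'-\mathbf I\|\le2\eta\sqrt N$ and $\|\mathbf E\|\le\bar\epsilon\sqrt N$. For large $C$, its smallest singular value is at least $\beta/2$. Consequently, distinct missing endmembers satisfy

$$\|\mathbf b_i\|\ge\beta/2,\qquad\|\mathbf b_i-\mathbf b_j\|\ge\beta/2.\tag{3}$$

A found endmember satisfies $(1-\eta)\|\mathbf b_i\|\le\eta\rho+\bar\epsilon$, so $\|\mathbf b_i\|\le10^{-6}\rho$.

By the Johnson–Lindenstrauss lemma [14], the following holds except with probability $1/(100N)$ per round. The map $\boldsymbol\Gamma^T$ preserves all $\|\mathbf b_i\pm\mathbf b_j\|^2$ within a factor $1\pm0.001$, and $\|\boldsymbol\Gamma\|_F\le\mathrm{poly}$. Inner products are then preserved within $0.001\rho^2$. Each $\hat{\mathbf y}[n]$ has error at most $\mathrm{poly}\cdot\bar\epsilon\le10^{-6}\rho$, and $|\hat\rho^2-\rho^2|\le0.002\rho^2$.

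Consider the scores $\mathbf f^T\boldsymbol\Gamma^T\mathbf b_i$. The largest is at least $0.62\hat\rho^2$, while endmembers found in earlier rounds score below $0.01\hat\rho^2$. Every one-dimensional marginal of $\mathbf o$ has density at most $\sqrt q$. By (3) and a union bound, the other scores are therefore pairwise $\hat\rho/\mathrm{poly}$ apart, except with probability $1/(100N)$ per selection.

Measured scores have error at most $\hat\rho\cdot\mathrm{poly}\cdot\bar\epsilon$. Comparing $n^*$ with a pure pixel of the top-scoring endmember $i$ gives $1-s_i[n^*]\le\mathrm{poly}\cdot\bar\epsilon$. This bound does not involve $\eta$, so we take it as the definition of $\eta$. Moreover, $\hat{\mathbf y}[n]^T\hat{\mathbf y}[n^*]\ge0.62\hat\rho^2$. If endmember $i$ had already been selected in this round, then $n$ would not be uncovered. This completes the induction.

When the loop ends, no pure pixel is uncovered. So for each $i$, either $\|\mathbf b_i\|\le0.9\rho$, or a newly read spectrum $\hat{\mathbf a}$ satisfies $\mathbf b_i^T\mathbf P\hat{\mathbf a}\ge0.49\rho^2$ and $\|\mathbf P\hat{\mathbf a}\|\le1.01\rho$. In both cases, the residual after nulling has norm at most $0.9\rho$.

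Every round finds an endmember, so there are at most $N$ rounds. If the first stage was run, (3) limits their number to $O(\tau+\log N)$. Either way, the budget is met. □

## 4. LOWER BOUNDS

In this section $M=N$. Larger $M$ is covered by appending zero bands.

### 4.1. Deterministic Schemes

**Theorem 3** *Let $L\ge N(m+N+2)$. A deterministic scheme that takes at most $m$ spectra and succeeds on every scene takes at least $\lfloor N/2\rfloor$ images on some scene.*

*Proof of Theorem 3:* Let $h=\lfloor N/2\rfloor$. If $N$ is odd, reserve one band and one pixel for one endmember. Split the other pixels into $h$ groups of size at least $m+N+2$. In group $i$, put

$$\mathbf x[n]=(\mathbf e_i,\ c_i[n]\mathbf v_i)\in\mathbb R^h\times\mathbb R^h.$$

This is a scene whenever the $\mathbf v_i$ are orthonormal and each $\mathbf c_i$ is nonzero with zero sum. The pure pixels of group $i$ are those where $c_i[n]$ is largest or smallest.

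We answer queries as though $\mathbf c_i=\mathbf 0$ for all groups not yet fixed. When the $t$th filter arrives, we fix group $t$. Choose $\mathbf v_t$ so that the second component of the filter lies in the span of $\mathbf v_1,\ldots,\mathbf v_t$. Choose $\mathbf c_t\ne\mathbf 0$ orthogonal to $\mathbf 1$ and to the restrictions of all earlier merging vectors. All answers remain consistent.

If the scheme stops after fewer than $h$ images, some group is not yet fixed. Complete the orthonormal basis and choose the remaining $\mathbf c_i$ as before, also requiring them to vanish at the $N$ output indices. The scheme then misses the pure pixels of those groups. □

### 4.2. Randomized Schemes

**Theorem 4** *Let $N$ exceed an absolute constant, and let $r,k\ge1$ be integers with*

$$r^2(k+1)\le N-2,\qquad L\ge N^{102r^2}.$$

*For every randomized scheme that uses at most $r$ rounds, $k$ images in total and $N^r$ spectra, there is a noiseless scene on which it succeeds with probability less than $1/2$.*

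The idea is to build nested populations of pixels, each much rarer and fainter than the previous one. In the images, each population masks the next. In the spectra, the rare populations are masked by isotropic variation that lies inside the simplex.

There is one difficulty. By correlating its merging vectors with earlier images, a scheme can multiply its filters by the covariance of a hidden population. It could then try to null that population by a Krylov iteration. We give these products away for free, and choose covariances with enough distinct eigenvalues to defeat the iteration. The tools are related to those used for adaptive sensing [15] and matrix-vector query lower bounds [16, 17].

We use two facts about Gaussian matrices.

- **(G1)** Suppose that linear functionals of a standard Gaussian array are revealed in sequence, each chosen from the earlier values. The component orthogonal to all revealed functionals remains conditionally standard Gaussian.
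- **(G2)** A $j\times j$ standard Gaussian matrix has smallest singular value at most $x$ with probability at most $2.35x\sqrt j$ [18].

*Proof of Theorem 4:* All $o(1)$ terms refer to $N\to\infty$ and are uniform in $r$ and $k$. Note that $r^2\le N$.

**Step 1: a random scene.** Put $d=N-1$ and $b=r(k+1)$. Split the coordinates of $\mathbb R^d$ into blocks $1,\ldots,r$ of size $b$ and a nonempty block $r+1$. Let $\mathbf D$ be the $b\times b$ diagonal matrix in which each of $1,\ldots,r$ occurs $k+1$ times. Set

$$R_i=N^{12(r+1-i)},\qquad p=N^{-50r},\qquad L_0=2Np^{-(r+1)}\le L.$$

Let $I_0=\{1,\ldots,L_0\}$. For $1\le i\le r+1$, form $I_i$ by retaining each element of $I_{i-1}$ independently with probability $p$. Draw independent standard Gaussian vectors $\mathbf z_i[n]\in\mathbb R^b$. Define $\mathbf u[n]\in\mathbb R^d$ to have block $i$ equal to $R_i\mathbf D\mathbf z_i[n]$ if $i\le r$ and $n\in I_i$, and zero otherwise.

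For a coordinate $a$ in block $i$, let $\boldsymbol\mu_a=N^4R_i\mathbf e_a$, and say that this vector has *level* $i$. Give $\boldsymbol\mu_0=-\sum_{a=1}^d\boldsymbol\mu_a$ level $1$. In increasing order of $i$, assign the level-$i$ vectors to the smallest unused indices of $I_i$, as far as possible. Let $\mathbf v[n]$ be the vector assigned to $n$, or zero if there is none.

Let $\mathbf Z$ have columns $\mathbf u[n]+\mathbf v[n]$, and put

$$\mathbf X=\mathbf B\mathbf Z+\mathbf W,$$

where $\mathbf B\in\mathbb R^{d\times d}$ and $\mathbf W\in\mathbb R^{d\times L_0}$ are independent standard Gaussian matrices. Write $\mathbf B_i$ for the column blocks of $\mathbf B$. The input to the scheme is $\mathbf X$, padded with zero columns to length $L$ and then with a row of ones. The padding is known, so we may regard all queries as queries to $\mathbf X$.

By (G2) and Gaussian and binomial tail bounds, with probability $1-o(1)$,

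$$\|\mathbf B\|,\ \|\mathbf B^{-1}\|,\ \|\mathbf z_i[n]\|,\ \|\mathbf w[n]\|\le N\ \text{ for all }i,n,\qquad|I_{r+1}|\ge N.\tag{4}$$

Here we used $\log L_0=O(N\log N)$.

We check that (4) makes the input a scene. Let $\mathcal Q$ be the centered box with half-width $2N^2R_i$ in block $i$. It contains every $\mathbf u[n]+\mathbf B^{-1}\mathbf w[n]$. A point of $3\mathcal Q$ equals $\sum_{a\ge1}t_a\boldsymbol\mu_a$ with $|t_a|\le1/(2N)$. Its barycentric coordinates $s_0=(1-\sum_at_a)/N$ and $s_a=s_0+t_a$ are nonnegative. Thus $\mathrm{conv}\{\boldsymbol\mu_a\}\supseteq3\mathcal Q$.

Comparing support functions shows that, after each vertex is moved by an element of $\mathcal Q$, the hull still contains $2\mathcal Q$. Hence the $N$ assigned pixels span a simplex with all other pixels in its interior. In particular, a successful output contains an element of $I_{r+1}$.

**Step 2: an ideal experiment.** We may assume that the filters are orthonormal, and likewise the merging vectors. Let $\mathbf G$ and $\boldsymbol\Xi$ collect those used so far. The only new part of an image is $\mathbf P^\perp_{\boldsymbol\Xi}\mathbf X^T\mathbf g$, and that of a spectrum is $\mathbf P^\perp_{\mathbf G}\mathbf X\boldsymbol\xi$. By (G1), these parts equal

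$$\mathbf P^\perp_{\boldsymbol\Xi}\big((\mathbf B\mathbf Z)^T\mathbf g+\boldsymbol\zeta\big),\qquad\mathbf P^\perp_{\mathbf G}\big(\mathbf B\mathbf Z\boldsymbol\xi+\boldsymbol\zeta'\big),\tag{5}$$

with fresh standard Gaussian vectors $\boldsymbol\zeta,\boldsymbol\zeta'$. Let $\omega$ denote all these fresh vectors together with the scheme's random choices.

The *ideal experiment* answers by (5), with one change. For spectra taken after exactly $t$ rounds, $\mathbf B\mathbf Z$ is replaced by a matrix $\mathbf F_t$, which we now define.

Fix $1\le t\le r$, and let $\mathbf G$ contain the filters of the first $t$ rounds. Put

$$\mathbf H=\mathbf B^T\mathbf G,\qquad\mathbf H_i=\mathbf B_i^T\mathbf G,\qquad\mathbf E=R_t\mathbf D\mathbf H_t,\qquad\boldsymbol\Theta=\mathbf E(\mathbf E^T\mathbf E)^{-1}\mathbf H^T.$$

Step 3 will show that the inverse exists almost surely. Define the *hidden part* of pixel $n$ as $\boldsymbol\ell[n]=\boldsymbol\ell^u[n]+\boldsymbol\ell^v[n]$. Here $\boldsymbol\ell^u[n]$ retains the blocks of $\mathbf u[n]$ beyond $t$, and $\boldsymbol\ell^v[n]$ equals $\mathbf v[n]$ if its level exceeds $t$ and is zero otherwise. The hidden part vanishes outside $I_{t+1}$. For $n\in I_t$, put

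$$\tilde{\mathbf z}[n]=\mathbf z_t[n]+\boldsymbol\Theta\boldsymbol\ell[n].$$

Let $\mathcal K_t$ consist of the following data:

- $\mathbf H$, the blocks $\mathbf B_1,\ldots,\mathbf B_t$, all $\mathbf B_i\mathbf 1$, and all $\mathbf B_i\mathbf D^2\mathbf H_i$ with $i\le r$;
- the sets $I_1,\ldots,I_t$ and all $\mathbf z_i[n]$ with $i<t$;
- the vectors $\tilde{\mathbf z}[n]$, $n\in I_t$.

Since $\mathbf E^T\tilde{\mathbf z}[n]=\mathbf E^T\mathbf z_t[n]+\mathbf H^T\boldsymbol\ell[n]$, these data determine $\mathbf H^T\mathbf Z=\mathbf G^T\mathbf B\mathbf Z$. Consequently they also determine the earlier $\mathcal K_{t'}$.

For $n\notin I_t$, column $n$ of $\mathbf B\mathbf Z$ is determined by $\mathcal K_t$, and we copy it into $\mathbf F_t$. For $n\in I_t$, substitute $\mathbf z_t[n]=\tilde{\mathbf z}[n]-\boldsymbol\Theta\boldsymbol\ell[n]$. The column then has the form

$$\mathbf f[n]+\mathbf C\boldsymbol\ell[n],\qquad\mathbf C=\mathbf B-R_t\mathbf B_t\mathbf D\boldsymbol\Theta,$$

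where $\mathbf f[n]$ is determined by $\mathcal K_t$.

Regard $\boldsymbol\Theta$ as a constant. For a pixel of $I_t$, let $\mathbf m[n]$ be the posterior mean of $\boldsymbol\ell^u[n]$ given that $\mathbf z_t[n]+\boldsymbol\Theta\boldsymbol\ell^u[n]$ takes the value $\tilde{\mathbf z}[n]$. Define column $n$ of $\mathbf F_t$ to be $\mathbf f[n]+\mathbf C\mathbf m[n]$.

Given the sets to which $n$ belongs, $\boldsymbol\ell^u[n]$ is Gaussian with diagonal covariance blocks $R_i^2\mathbf D^2$ or zero. By the Gaussian regression formula, block $i\le r$ of $\mathbf m[n]$ lies in the range of $\mathbf D^2\mathbf H_i$, and the last block vanishes. Therefore $\mathbf B\mathbf m[n]$, and hence $\mathbf F_t$, is determined by $\mathcal K_t$.

For $t=0$, take $\mathcal K_0$ empty, $\mathbf F_0=\mathbf 0$, $\mathbf C=\mathbf B$, $\mathbf m[n]=\mathbf 0$ and $\boldsymbol\ell[n]=\mathbf u[n]+\mathbf v[n]$. In the ideal experiment, everything that the scheme does before receiving round $t+1$ is a function of $(\mathcal K_t,\omega)$.

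**Step 3: block $t$ cannot be nulled within $t$ rounds.** We claim that, in the ideal experiment, with probability $1-o(1)$,

$$\sigma_{\min}(\mathbf D\mathbf H_t)\ge N^{-3}\quad\text{after round }t,\text{ for every }1\le t\le r.\tag{6}$$

Condition on all random variables other than $\mathbf B$. Before a round $t'\le t$, the only revealed functionals of $\mathbf B_t$ are its products with the earlier filters and its action on a subspace $\mathcal V$. This subspace is spanned by $\mathbf 1$ and the earlier columns of $\mathbf D^2\mathbf H_t$.

By (G1), the new columns of $\mathbf H_t$ are fresh standard Gaussian vectors on $\mathcal V^\perp$. Complete them with independent Gaussian components on $\mathcal V$. Collecting the rounds gives

$$\mathbf H_t=\boldsymbol\Phi+\mathbf 1\mathbf c^T+\mathbf D^2\mathbf H_t\mathbf U.\tag{7}$$

Here $\boldsymbol\Phi$ consists of initial columns of a $b\times k$ standard Gaussian matrix. The matrix $\mathbf U$ is strictly block upper triangular, with one diagonal block per round. In particular, $\mathbf U^r=\mathbf 0$.

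For $1\le j\le r$, let the $k$ rows of $\mathbf J_j$ be an orthonormal basis of the zero-sum vectors supported where $\mathbf D$ equals $j$. Multiplying (7) by $\mathbf J_j$ yields

$$\mathbf J_j\mathbf H_t=\mathbf J_j\boldsymbol\Phi\,\boldsymbol\Pi(j^2),\qquad\boldsymbol\Pi(x)=\sum_{e=0}^{r-1}x^e\mathbf U^e.$$

The polynomial $j\mapsto\boldsymbol\Pi(j^2)$ has degree below $2r$, so

$$\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}\boldsymbol\Pi(j^2)=\mathbf 0.$$

The central binomial coefficient is the largest, and $\boldsymbol\Pi(0)=\mathbf I$. Thus every vector $\mathbf h$ satisfies $\|\mathbf h\|\le2\sum_{j=1}^r\|\boldsymbol\Pi(j^2)\mathbf h\|$. It follows that

$$\|\mathbf D\mathbf H_t\mathbf h\|^2\ge\sum_{j=1}^r\|\mathbf J_j\mathbf H_t\mathbf h\|^2\ge\frac{\|\mathbf h\|^2}{4r}\min_j\sigma_{\min}^2(\mathbf J_j\boldsymbol\Phi).$$

The last minimum is positive almost surely. By (G2), it is at least $N^{-4}$ for all $t$, except with probability $2.35r^2\sqrt k/N^2=o(1)$. This proves (6).

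Let $\mathcal G$ be the event that (6) and the bounds in (4) not involving $\mathbf W$ hold. On $\mathcal G$, for $t\ge1$,

$$\|\boldsymbol\Theta\|\le N^4/R_t,\qquad\|\mathbf C\|\le N^6,\qquad\|\tilde{\mathbf z}[n]\|\le2N\ \ (n\in I_t).\tag{8}$$

For the last bound, note that $\boldsymbol\ell^u[n]$ and $\boldsymbol\ell^v[n]$ have norm at most $N^4R_{t+1}$. Their images under $\boldsymbol\Theta$ therefore have norm at most $N^{-4}$.

**Step 4: the hidden pixels remain hidden.** Fix $t\ge1$. Let $\mathcal C$ consist of $\mathbf B$, $\omega$, the sets $I_i$ with $i\le t$, and the vectors $\mathbf z_i[n]$ with $i<t$. Call the sets $I_i$ and vectors $\mathbf z_i[n]$ with $i>t$ the *hidden variables*.

Given $\mathcal C$ and the hidden variables, the array $\tilde{\mathbf z}$ has density

$$\prod_{n\in I_t}\varphi\big(\tilde{\mathbf z}[n]-\boldsymbol\Theta\boldsymbol\ell[n]\big),\tag{9}$$

where $\varphi$ is the standard Gaussian density and $\boldsymbol\Theta$ is a function of $(\mathcal C,\tilde{\mathbf z})$.

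To see this despite adaptivity, apply Gram–Schmidt to the columns of $\mathbf E$, obtaining $\mathbf o_1,\mathbf o_2,\ldots$. Given $\mathcal C$, the first $j-1$ rows of $\mathbf H^T\mathbf Z$ determine the $j$th filter, and hence $\mathbf o_j$ and $\mathbf o_j^T\boldsymbol\Theta$. Revealing row $j$ is equivalent to revealing the numbers $\mathbf o_j^T\tilde{\mathbf z}[n]$. By (G1), these are independent unit-variance Gaussians with means $\mathbf o_j^T\boldsymbol\Theta\boldsymbol\ell[n]$. The components orthogonal to all $\mathbf o_j$ are standard Gaussian. Multiplying these conditional densities gives (9).

Define a second probability law $\mathbb Q_t$ by replacing $\boldsymbol\ell$ with $\boldsymbol\ell^u$ in (9), keeping the law of $\mathcal C$ and the hidden variables. At most $N$ factors change. On $\mathcal G$, the density of the ideal law relative to $\mathbb Q_t$ is

$$\exp\sum_n\Big(\mathbf z_t[n]^T\boldsymbol\Theta\boldsymbol\ell^v[n]+\tfrac12\|\boldsymbol\Theta\boldsymbol\ell^v[n]\|^2\Big)\le2.\tag{10}$$

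Under $\mathbb Q_t$, condition on any $(\mathcal C,\tilde{\mathbf z})$ satisfying (8). The prior and the likelihood both factor over pixels. Hence the $\boldsymbol\ell^u[n]$ are conditionally independent, with means $\mathbf m[n]$.

For one pixel, the posterior is the prior weighted by

$$\exp\big(\tilde{\mathbf z}[n]^T\boldsymbol\Theta\boldsymbol\ell^u[n]-\tfrac12\|\boldsymbol\Theta\boldsymbol\ell^u[n]\|^2\big).$$

The normalizing constant is at least $1-p\ge1/2$. Under the prior, given the sets to which $n$ belongs, the first term of the exponent is a centered Gaussian. By (8), its standard deviation is at most $2rN^5R_{t+1}/R_t\le1$. Also, the prior fourth moment of $\|\boldsymbol\ell^u[n]\|$ is then at most $3(N^2R_1^2)^2$. Using Cauchy–Schwarz for the second bound, we obtain

$$\mathbb Q_t(n\in I_{t+1}\mid\mathcal C,\tilde{\mathbf z})\le4p,\qquad\mathbb E_{\mathbb Q_t}\big[\|\boldsymbol\ell^u[n]\|^2\mid\mathcal C,\tilde{\mathbf z}\big]\le10pN^2R_1^2.\tag{11}$$

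Let $\boldsymbol\xi$ be a unit merging vector used after exactly $t$ rounds. It is fixed by the conditioning. Independence and (11) bound the conditional second moment of $\|\sum_n\xi_n(\boldsymbol\ell^u[n]-\mathbf m[n])\|$ by $10pN^2R_1^2$. Furthermore,

$$\Big\|\sum_n\xi_n\boldsymbol\ell^v[n]\Big\|^2\le\Big(\sum_{a=0}^d\|\boldsymbol\mu_a\|^2\Big)\sum_{n\in I_{t+1}}\xi_n^2,$$

whose conditional mean is at most $8pN^9R_1^2$. Combining these bounds with (8) and (10) gives

$$\mathbb E_{\rm ideal}\big[1_{\mathcal G}\|(\mathbf B\mathbf Z-\mathbf F_t)\boldsymbol\xi\|\big]\le2N^{11}R_1\sqrt p=2N^{11-13r}.\tag{12}$$

For $t=0$, the same calculation applies directly to the prior.

**Step 5: comparison of the experiments.** Let $\Delta$ be the sum of $\|(\mathbf B\mathbf Z-\mathbf F_t)\boldsymbol\xi\|$ over all spectra taken. By (12),

$$\mathbb E_{\rm ideal}[1_{\mathcal G}\Delta]\le2(r+1)N^{11-12r}=o(1).$$

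Hence $\mathrm{Prob}_{\rm ideal}\{\Delta>0.1\}=o(1)$.

The total variation distance between two Gaussians with identity covariance is at most the distance between their means. Use the same $\mathbf B$, $I_i$ and $\mathbf z_i[n]$ in both experiments, and couple the answers (5) one at a time. Stop before the partial sum defining $\Delta$ would exceed $0.1$. The two transcripts then differ with probability at most $0.1+o(1)$.

By (10) and (11) with $t=r$, the $N$ output indices in the ideal experiment meet $I_{r+1}$ with probability at most $8Np+o(1)=o(1)$. By Step 1, the real input is a scene with probability $1-o(1)$, and the scheme succeeds on it with probability at most $0.1+o(1)$. Averaging proves the theorem. □

Theorems 1 and 4 now give the law stated in the abstract.

**Corollary 1** *Let $N$ be sufficiently large, $\tau\ge22$ and $\log L\le N^{1/4}$. Consider schemes that take at most $N^2$ spectra and succeed with probability at least $1/2$ on every noiseless scene.*

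*(a) The smallest possible number of images is greater than $\tau/11$ and at most $O(\tau\log N+\log^2N)$.*

*(b) Among schemes with at most $\sqrt N$ images, the smallest possible number of rounds is $\Theta(\sqrt{\log L/\log N})$.*

*Proof of Corollary 1:* The upper bounds follow from Theorem 1, with $\alpha=1/4$ in part (b). For the lower bounds, apply Theorem 4 with $r=\lfloor\tau/11\rfloor\ge2$ and $k=\lfloor\sqrt N\rfloor$. A scheme with at most $r$ images uses at most $r$ rounds. □

## 5. CONNECTION TO EXISTING ALGORITHMS

For $q=1$, Algorithm 2 selects the extremes of one random projection and nulls them. This is essentially VCA [3], and hence close to SD-ReOMP [5]. PPI-type methods [2, 9] also take the extremes of each projection separately, so they find at most two endmembers per image. Algorithm 2 avoids that limit by using the joint hull of the images.

By Lemma 2, one round with $O(\kappa(\mathbf A)^2\log N)$ images finds all endmembers with constant probability. This is the familiar random projection effect [10, 11]. Nulling between rounds improves the count to $O(\log N\log(2\kappa(\mathbf A)))$ for every $L$. In contrast, Theorem 4 with $r=1$ shows that a one-round scheme with $N$ spectra needs at least $N-2$ images in the worst case, when $N$ is large and $L\ge N^{102}$.

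Algorithm 1 is a variant of the sketched leverage-score iteration for the John ellipsoid [12], with the covariance supplied by ReMBo-type merging. Ellipsoidal preconditioning of pure pixel search is also well established [19]. The analysis in [12] uses order $\log(L/N)$ iterations to reach constant accuracy. Here the iteration is stopped much earlier, and batch selection handles the remaining ill-conditioning. Corollary 1(b) shows that, in its parameter range, this division of work uses the optimal order of rounds.

## 6. CONCLUSION AND DISCUSSION

We treated the products used by greedy SD-MMV pursuit as measurements and asked how many are needed. In the noiseless model with independent endmembers, the pure pixels can be located from $O(\sqrt{\log L\log N}+\log^2N)$ images, together with $O(N\sqrt{\log L\log N})$ spectra. The same budget gives nearly pure pixels under small measurement errors. In the range of Corollary 1, the square-root dependence on $\log L$ is necessary.

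The results are asymptotic, and our constants are too large to establish a gain for typical values of $N$. They concern the pure pixels and endmembers, and do not provide abundance maps. It remains open to close the gap of powers of $\log N$ in the image count, and to determine the best error tolerance at this measurement budget.

## 7. REFERENCES

[1] J.M. Bioucas-Dias, A. Plaza, N. Dobigeon, M. Parente, Q. Du, P. Gader, and J. Chanussot, "Hyperspectral unmixing overview: Geometrical, statistical, and sparse regression-based approaches," *IEEE J. Sel. Topics Appl. Earth Observ.*, vol. 5, no. 2, 2012.

[2] J.W. Boardman, F.A. Kruse, and R.O. Green, "Mapping target signatures via partial unmixing of AVIRIS data," in *Proc. Summ. JPL Airborne Earth Sci. Workshop*, 1995.

[3] J.M.P. Nascimento and J.M. Bioucas-Dias, "Vertex component analysis: A fast algorithm to unmix hyperspectral data," *IEEE Trans. Geosci. Remote Sens.*, vol. 43, no. 4, 2005.

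[4] N. Gillis and S.A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," arXiv:1208.1237.

[5] X. Fu, W.-K. Ma, T.-H. Chan, J.M. Bioucas-Dias, and M.-D. Iordache, "Greedy algorithms for pure pixels identification in hyperspectral unmixing: A multiple-measurement vector viewpoint," in *Proc. EUSIPCO*, 2013.

[6] M. Mishali and Y.C. Eldar, "Reduce and boost: Recovering arbitrary sets of jointly sparse vectors," *IEEE Trans. Signal Process.*, vol. 56, no. 10, 2008.

[7] V. Saragadam and A.C. Sankaranarayanan, "KRISM: Krylov subspace-based optical computing of hyperspectral images," *ACM Trans. Graph.*, vol. 38, no. 5, 2019.

[8] M. Golbabaee, S. Arberet, and P. Vandergheynst, "Compressive source separation: Theory and methods for hyperspectral imaging," arXiv:1208.4505.

[9] A. Damle and Y. Sun, "A geometric approach to archetypal analysis and non-negative matrix factorization," arXiv:1405.4275.

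[10] D.L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, no. 1, 2009.

[11] S. Arora, R. Ge, Y. Halpern, D. Mimno, A. Moitra, D. Sontag, Y. Wu, and M. Zhu, "A practical algorithm for topic modeling with provable guarantees," in *Proc. ICML*, 2013.

[12] M.B. Cohen, B. Cousins, Y.T. Lee, and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," in *Proc. COLT*, 2019.

[13] R. Vershynin, "Estimation in high dimensions: A geometric perspective," in *Sampling Theory, a Renaissance*, Birkhäuser, 2015.

[14] W.B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[15] E. Arias-Castro, E.J. Candès, and M.A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

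[16] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[17] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. FOCS*, 2023.

[18] A. Sankar, D.A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, no. 2, 2006.

[19] N. Gillis and W.-K. Ma, "Enhancing pure-pixel identification performance via preconditioning," arXiv:1406.5286.
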